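\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cla}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\title{Uniform value in Bayesian Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker controls a Markov decision process with finitely many hidden states. Its transitions, signal laws and payoffs are unknown to him, and are drawn once from a prior. When the sets of actions and signals are finite, we prove that the uniform value exists for every prior, even if the number of states is unknown, and that finite automata are $\eps$-optimal. No recurrence or identifiability is assumed. For arbitrary sets of actions and signals, the uniform value exists if the prior is carried by a set of models which is separable for the uniform distance and meets countably many contiguity classes. Neither condition can be dropped. The results apply to problems whose value functions do not form a precompact family.
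\end{abstract}

\section{Introduction}

This paper deals with long-run control when the law of the controlled process is unknown. A \emph{model} is a Markov decision process (MDP) with partial observation and finitely many states. Nature draws a model from a prior and keeps it for the whole play. The decision maker knows the prior and observes his signals. Let $v_n$ be the best expected average payoff he can obtain in $n$ stages. We ask whether the \emph{uniform value} exists: does $v_n$ converge, and can one strategy be almost optimal for all large $n$?

When the model is known, the answer is positive. Blackwell (1962) treated observed states and finitely many actions, and Rosenberg, Solan and Vieille (2002) treated hidden states with finitely many actions and signals. Renault (2011) proved a general existence theorem based on the precompactness of a family of value functions, and deduced the result for arbitrary sets of actions and signals, with finitely supported transitions. Later work on known models obtained general evaluations of the payoffs (Renault and Venel, 2017), pure strategies and pathwise guarantees (Venel and Ziliotto, 2016), and finite memory (Chatterjee, Saona and Ziliotto, 2022).

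The Bayesian problem goes back to Bellman (1961), Martin (1967) and Rieder (1975); see Ross \emph{et al.} (2007) for hidden states. A finitely supported prior can be absorbed into the hidden state (see Bordais and Raskin, 2026, for recent work on such priors), and a countable one can be truncated. An atomless prior is different, because the error made by discretizing it may grow with the horizon. Classical adaptive control with average payoffs relies on recurrence assumptions, under which early mistakes can be repaired (Mandl, 1974; Kumar, 1985; Di Masi and Stettner, 1995). Without them, an experiment may cause permanent damage, and an opportunity to learn may be lost for ever. The precision with which the model should be learned before an irreversible move may then depend on the horizon.

We prove in corollary \ref{corfinite} that \emph{with finitely many actions and signals, the uniform value exists for every prior, and finite automata are $\eps$-optimal}. The prior may bear on the number of states and on which transitions are possible. Our most general result, theorem \ref{thmmain}, allows arbitrary sets of actions and signals. It requires the set of models to be separable for the uniform distance and to meet countably many contiguity classes. Roughly, two models are contiguous when they agree on which one-stage events are very unlikely. The value is then given by Renault's formula $\inf_n\sup_m v_{m,n}$, and pure strategies guarantee it up to $\eps$. The case of a single model contains theorem 6.2 of Renault (2011).

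Precompactness of the value functions fails here, already with eight states and one unknown real parameter. We use semicontinuity instead. The long-run payoff of a strategy which repeats finitely many blocks is continuous on each contiguity class, so the best payoff of such strategies is lower semicontinuous in the belief. We show that these strategies do as well as any stationary limit of almost optimal plays. Semicontinuity carries this inequality from the limit beliefs, which may contain infinitely precise information, back to beliefs held at a finite stage.

Several ingredients come from earlier work. Invariant measures on beliefs and the ergodic theorem are used as in Renault and Venel (2017) and Venel and Ziliotto (2016). Restarting a strategy according to the supports it has reached is the idea behind the ``super-supports'' of Chatterjee \emph{et al.} (2022); here one finite monoid performs this task for a continuum of models at once. Our compactification of the actions uses the standard form of an experiment (Blackwell, 1951), and contiguity is due to Le Cam (see Le Cam, 1986).

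The results are stated in section \ref{secmain} and proved in section \ref{secproof}. Section \ref{seccom} contains the example without precompactness, and shows that each hypothesis of theorem \ref{thmmain} is needed. In particular, with three observed states, compact actions and continuous data, $v_n$ may oscillate between 0 and 1. Section \ref{secapp} returns to finitely many actions and signals, and gives a complete class theorem and a uniform value under ambiguity aversion.

\section{Model}

Fix a non empty set of actions $A$ and a measurable space of signals $S$. A \emph{model} is a triple $\theta=(K_\theta,q_\theta,g_\theta)$. Here $K_\theta=\{1,\dots,\kappa\}$ for some $\kappa\geq1$, $q_\theta(\cdot|k,a)$ is a probability on $S\times K_\theta$ for each $(k,a)$ in $K_\theta\times A$, and $g_\theta$ maps $K_\theta\times A$ to $[0,1]$.

Let $\Theta$ be a set of models, with the $\sigma$-field generated by the functions $|K_\theta|$, $q_\theta(D\times\{k'\}|k,a)$ and $g_\theta(k,a)$ of $\theta$. Put $\Omega=\{(\theta,k):\theta\in\Theta,\ k\in K_\theta\}$. A \emph{prior} is a probability $p_1$ on $\Omega$. It defines the following problem $\Psi(p_1)$. A pair $(\theta,k_1)$ is drawn from $p_1$ and kept secret. At each stage $t\geq1$ the decision maker chooses $a_t\in A$ and earns $g_t=g_\theta(k_t,a_t)$. Then $(s_t,k_{t+1})$ is drawn from $q_\theta(\cdot|k_t,a_t)$, and he observes only $s_t$. States or payoffs can be made observable by including them in the signal.

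A \emph{pure strategy} is a sequence of maps $\sigma_t:S^{t-1}\to A$, each with countably many values and measurable level sets. This convention avoids putting a $\sigma$-field on $A$. In a \emph{mixed strategy}, these maps also depend on an independent random seed. For $m\geq0$ and $n\geq1$ we set
$$\gamma_{m,n}(\sigma)=\E_\sigma\Big(\frac1n\sum_{t=m+1}^{m+n}g_t\Big),\qquad
\gamma_\infty(\sigma)=\E_\sigma\Big(\liminf_n\frac1n\sum_{t=1}^ng_t\Big),$$
and $\gamma_n=\gamma_{0,n}$. When the initial pair is $(\theta,k)$ we write $\gamma_n(\theta,k,\sigma)$ and $\gamma_\infty(\theta,k,\sigma)$. Following Renault (2011), put
$$v_{m,n}=\sup_\sigma\gamma_{m,n}(\sigma),\qquad v_n=v_{0,n},\qquad v^*=\inf_{n\geq1}\sup_{m\geq0}v_{m,n}.$$
By Fubini's theorem, the suprema of $\gamma_{m,n}$ and of $\gamma_\infty$ are the same over pure and over mixed strategies.

\begin{defi}
$\Psi(p_1)$ has a \emph{limit value} $v$ if $v_n\to v$. This is a \emph{uniform value} if, in addition, for each $\eps>0$ some strategy $\sigma$ satisfies $\liminf_n\gamma_n(\sigma)\geq v-\eps$. Such a strategy is called $\eps$-optimal.
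\end{defi}

\begin{cla}\label{cla}
For every $\sigma$,
$$\gamma_\infty(\sigma)\leq\liminf_n\gamma_n(\sigma)\leq\liminf_nv_n\leq\limsup_nv_n\leq v^*.$$
\end{cla}

The first inequality is Fatou's lemma. For the last one, cut a long horizon into intervals of a fixed length. So the uniform value exists as soon as $\sup_\sigma\gamma_\infty(\sigma)\geq v^*$.

\begin{rem}
Discounted payoffs are averages of the $\gamma_n$, with weights moving to infinity as the discount rate vanishes. Hence a uniform value is also the limit of the discounted values, and an $\eps$-optimal strategy is $2\eps$-optimal for all small discount rates.
\end{rem}

\section{Main results}\label{secmain}

We compare models in two ways. Below, $\|\cdot\|$ is the total variation norm, which is the $L^1$ norm for densities.

\begin{defi}
The \emph{uniform distance} between two models with the same states is
$$d(\theta,\theta')=\sup_{k,a}\Big(\|q_\theta(\cdot|k,a)-q_{\theta'}(\cdot|k,a)\|+|g_\theta(k,a)-g_{\theta'}(k,a)|\Big).$$
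If $K_\theta\neq K_{\theta'}$ we put $d(\theta,\theta')=3$.

Two models are \emph{contiguous} if they have the same states and if, for all $k,k'$ and all sequences of actions $a_n$ and measurable sets $D_n\subset S$,
$$q_\theta(D_n\times\{k'\}|k,a_n)\to0\iff q_{\theta'}(D_n\times\{k'\}|k,a_n)\to0.$$
\end{defi}

Contiguity is an equivalence relation. It concerns a single stage: contiguous models may well induce mutually singular laws on infinite plays.

\begin{thm}\label{thmmain}
Let $A$ be a non empty set and $S$ a measurable space. Assume that:

a) $\Theta$ is separable for $d$, and

b) $\Theta$ meets at most countably many contiguity classes.

\noindent Then for every prior $p_1$, the problem $\Psi(p_1)$ has a uniform value, equal to $v^*$. Moreover, for each $\eps>0$ there is a pure strategy $\sigma$ with $\gamma_\infty(\sigma)\geq v^*-\eps$.
\end{thm}

When $S$ is finite, an \emph{automaton} is a pure strategy with finitely many memory states: the action is a function of the memory state, and the next memory state is a function of the current one and of the signal.

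\begin{thm}\label{thmauto}
Let $A$ be a compact metric space and $S$ be finite. Assume that $q_\theta$ and $g_\theta$ are continuous in the action for each $\theta\in\Theta$, and that the zero set $\{(k,a,s,k'):q_\theta(s,k'|k,a)=0\}$ takes at most countably many values as $\theta$ ranges over $\Theta$. Then the conclusions of theorem \ref{thmmain} hold, and $\sigma$ can be chosen to be an automaton.
\end{thm}

If $A$ is finite too, there are finitely many zero sets for each number of states. So $\Theta$ can be the set of all models.

\begin{cor}\label{corfinite}
Let $A$ and $S$ be finite. For every prior, $\Psi(p_1)$ has a uniform value, and for each $\eps>0$ some automaton is $\eps$-optimal.
\end{cor}

The next corollary covers Gaussian signals with unknown means and nonsingular covariances, as well as nonparametric priors on positive densities.

\begin{cor}
Let $A$ be finite and $S=\R^r$. Assume that each model of $\Theta$ has the form $q_\theta(ds,k'|k,a)=P_\theta(k'|k,a)f_\theta(s|k,a,k')\,ds$, with everywhere positive probability densities $f_\theta$. Then the conclusions of theorem \ref{thmmain} hold for every prior.
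\end{cor}

\begin{proof}
Condition a) holds because $L^1(\R^r)$ is separable. Two models with the same states and the same zeros of $P$ are contiguous, since the definition then involves finitely many pairs of equivalent finite measures. This gives b).
\end{proof}

\section{Proof of theorems \ref{thmmain} and \ref{thmauto}}\label{secproof}

\subsection{Proof of theorem \ref{thmmain}}

By claim \ref{cla}, it is enough to show that $\sup_\sigma\gamma_\infty(\sigma)\geq v^*$. There are seven steps. For a compact metric space $Y$, we denote by $\Delta(Y)$ the set of Borel probabilities on $Y$ with the weak topology, and we write $p(f)=\int f\,dp$.

\medskip
\noindent{\bf Step 1. Reduction to a compact set of models.}

Since $\Theta$ is separable, $d$ can be computed on $\Theta$ from countably many actions and sets of signals. So the $\sigma$-field of $\Theta$ is its Borel $\sigma$-field. The space of all models is complete, hence the closure of $\Theta$ is Polish, and we view the law of $\theta$ as a Borel probability on this closure.

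Contiguity classes are Borel. Indeed, $\theta$ is contiguous to $\theta'$ if and only if they have the same states and, for each rational $\eta>0$, there is a rational $\delta>0$ with the following property: whenever one of the two models gives probability $<\delta$ to $D\times\{k'\}$ at some $(k,a)$, the other gives it probability $\leq\eta$. For fixed $\theta'$, $\eta$ and $\delta$, this is a closed condition on $\theta$.

By b) and inner regularity, for each $\eta>0$ there is a finite union of compact sets, each contained in one class, which has probability at least $1-\eta$. Conditioning the prior on this union changes every $\gamma_{m,n}(\sigma)$ and every $\gamma_\infty(\sigma)$ by at most $\eta$. We may therefore assume from now on:

\smallskip
\emph{$\Theta$ is compact and has finitely many classes, each open and closed in $\Theta$.}
\smallskip

\noindent In particular $\Omega$ is a compact metric space.

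\medskip
\noindent{\bf Step 2. Compactifying actions and signals.}

Let $(\theta_i)_{i\geq1}$ be a dense sequence in $\Theta$, and write $K_i=K_{\theta_i}$. Consider the compact metrizable space
$$X=\prod_{i\geq1}\big[0,2^i|K_i|\big]^{K_i\times K_i},$$
whose points are sequences of matrices $x=(x^i)_i$. For $a\in A$, define a probability on $S$ by
$$\lambda_a(D)=\sum_i\frac1{2^i|K_i|}\sum_{k\in K_i}q_{\theta_i}(D\times K_i|k,a).$$
The Radon--Nikodym theorem gives a measurable map $\xi_a:S\to X$ such that $q_{\theta_i}(ds,k'|k,a)=\xi_a^i(s)(k,k')\lambda_a(ds)$ for all $i,k,k'$.

Let $b(a)\in\Delta(X)\times C(\Omega)$ be the pair formed by the image of $\lambda_a$ under $\xi_a$ and the function $(\theta,k)\mapsto g_\theta(k,a)$. Let $B$ be the closure of $b(A)$. It is compact by Ascoli's theorem. We write its elements $b=(\nu_b,g_b)$. The relations
$$\sum_{k'}\int x^i(k,k')\,d\nu_b=1,\qquad\sum_{k'}\int|x^i(k,k')-x^j(k,k')|\,d\nu_b\leq d(\theta_i,\theta_j),$$
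where $K_i=K_j$, hold on $b(A)$. By continuity they hold on $B$.

For $\theta\in\Theta$, let $i_n$ be the least $i$ such that $d(\theta,\theta_i)<2^{-n}$. Define the matrix $\ell_\theta(x)=\lim_nx^{i_n}$ if this sequence converges, and $\ell_\theta(x)=0$ otherwise. This is a Borel function of $(\theta,x)$. For every $b\in B$, the increments of $(x^{i_n})_n$ are summable in $L^1(\nu_b)$, so the convergence holds $\nu_b$-a.e.\ and in $L^1(\nu_b)$. Consequently, when $K_\theta=K_i$,
\begin{equation}\label{eqlip}
\sum_{k'}\int|\ell_\theta(x)(k,k')-x^i(k,k')|\,\nu_b(dx)\leq d(\theta,\theta_i).
\end{equation}
The same bound holds with $\ell_{\theta'}(x)$ and $\theta'$ in place of $x^i$ and $\theta_i$. Passing to the limit also gives, for $a\in A$,
\begin{equation}\label{eqsuff}
q_\theta(ds,k'|k,a)=\ell_\theta(\xi_a(s))(k,k')\,\lambda_a(ds).
\end{equation}

We define an auxiliary problem $\overline\Psi$ with actions in $B$ and signals in $X$. If $b$ is played at $(\theta,k)$, the payoff is $g_b(\theta,k)$, and the pair $(x,k')$ has law $\ell_\theta(x)(k,k')\nu_b(dx)$. A pure strategy in $\overline\Psi$ is a Borel map from finite sequences of signals to $B$. By (\ref{eqsuff}), playing $a$ and recording $\xi_a(s)$ amounts to playing $b(a)$ in $\overline\Psi$.

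Contiguity ensures that the models of a class have the same null events, including at the actions we have just added.

\begin{lem}\label{lemnull}
Let $\theta,\theta'\in\Theta$ be contiguous and let $b\in B$. For $\nu_b$-almost every $x$, the matrices $\ell_\theta(x)$ and $\ell_{\theta'}(x)$ have the same zero entries.
\end{lem}

\begin{proof}
Fix $k,k'$, and denote the corresponding entries by $l(x)$ and $l'(x)$. For $C>0$ put $H_C(b)=\int(l'-Cl)^+d\nu_b$. By (\ref{eqlip}), $H_C$ is a uniform limit of continuous functions on $B$, so it is continuous.

For $a\in A$, let $D=\{s:l'(\xi_a(s))>Cl(\xi_a(s))\}$. By (\ref{eqsuff}),
$$q_\theta(D\times\{k'\}|k,a)\leq1/C\quad\mbox{and}\quad H_C(b(a))\leq q_{\theta'}(D\times\{k'\}|k,a).$$
Contiguity implies that $\sup_BH_C=\sup_{b(A)}H_C$ tends to 0 as $C\to\infty$. Since $\int_{\{l=0\}}l'\,d\nu_b\leq H_C(b)$, this integral is zero. Now exchange $\theta$ and $\theta'$.
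\end{proof}

Let $\mathcal M$ be the set of tuples consisting of one Boolean matrix for each class, indexed by the states of that class. With the componentwise Boolean product, $\mathcal M$ is a \emph{finite monoid}. For $e\in\mathcal M$, let $e_\theta$ be the component of the class of $\theta$. Choose one model in each class, and let $M(x)\in\mathcal M$ mark the positive entries of the matrices $\ell(x)$ of these models. For a history $h=(x_1,\dots,x_t)$, put
$$\ell_\theta(h)=\ell_\theta(x_1)\cdots\ell_\theta(x_t),\qquad M(h)=M(x_1)\cdots M(x_t).$$
For the empty history these products are identities.

Let $\sigma$ be a pure strategy in $\overline\Psi$. Drawing successively $x_1,x_2,\dots$, with $x_t$ of law $\nu_{\sigma(x_1,\dots,x_{t-1})}$, defines a probability on each $X^t$, $t\geq0$. Let $R^\sigma$ be the sum of these probabilities, a $\sigma$-finite measure on finite histories. Starting from $(\theta,k)$, the pair formed by the first $t$ signals and the state $k_{t+1}$ has law $\ell_\theta(h)(k,k')R^\sigma(dh)$ on $X^t\times K_\theta$. By lemma \ref{lemnull}, for each $\theta$ and for $R^\sigma$-almost every $h$,
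\begin{equation}\label{eqpos}
\forall k,k',\qquad\ell_\theta(h)(k,k')>0\iff M(h)_\theta(k,k')=1.
\end{equation}

\medskip
\noindent{\bf Step 3. Beliefs.}

Put $P=\Delta(\Omega)$. For $p\in P$ and $x\in X$, define a positive measure $p\cdot x$ on $\Omega$ by
$$(p\cdot x)(f)=\int\sum_{k'}\ell_\theta(x)(k,k')f(\theta,k')\,dp(\theta,k).$$
Let $\Phi(p,x)\in P$ be its normalization, with $\Phi(p,x)=p$ if the total mass is zero or infinite. The map $\Phi$ is Borel. Let $Q(p,b)$ be the law of $\Phi(p,x)$ when $x$ has law $(p\cdot x)(1)\,\nu_b(dx)$. We write $QF(p,b)=\int F\,dQ(p,b)$.

By Bayes' rule, the conditional law $p_t$ of $(\theta,k_t)$ given the first $t-1$ signals satisfies $p_{t+1}=\Phi(p_t,x_t)$. Given the past signals and the action $b_t$, the law of $p_{t+1}$ is $Q(p_t,b_t)$. By (\ref{eqsuff}), this is also true in the original problem, with $b_t=b(a_t)$ and $x_t=\xi_{a_t}(s_t)$.

\begin{lem}\label{lemfeller}
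For every $F\in C(P)$, the function $QF$ is continuous on $P\times B$.
\end{lem}

\begin{proof}
Consider the functions $F(p)=\max_{j\leq J}p(f_j)$, with $f_j\in C(\Omega)$. Their differences form a vector lattice which contains the constants and separates points. By the Stone--Weierstrass theorem it suffices to treat such an $F$, and we may assume $|f_j|\leq1$. By homogeneity,
$$QF(p,b)=\int\max_j\,(p\cdot x)(f_j)\,\nu_b(dx).$$
Fix $\eta\in(0,1)$. Take a finite continuous partition of unity $(\chi_i)$ on $\Theta$ such that $d(\theta,\theta_i)<\eta$ whenever $\chi_i(\theta)>0$. Replace $\ell_\theta(x)$ by $\sum_i\chi_i(\theta)x^i$ in the definition of $p\cdot x$. By (\ref{eqlip}), the integral changes by at most $\eta$. The new integrand is jointly continuous in $(p,x)$, so the new integral is continuous in $(p,b)$.
\end{proof}

\noindent{\bf Step 4. A stationary limit.}

For each $n$, choose $m_n$ and a pure strategy $\sigma^n$ of the original problem such that $\gamma_{m_n,n}(\sigma^n)\geq v^*-1/n$. Let $\pi_n$ be the average of the laws of $(p_t,b_t)$ under $\sigma^n$, for $m_n<t\leq m_n+n$. Let $\pi\in\Delta(P\times B)$ be a limit point of $(\pi_n)$, and let $\pi_P$ be its first marginal.

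For $F\in C(P)$, a telescoping sum gives $|\int(F-QF)\,d\pi_n|\leq2\|F\|_\infty/n$. Using lemma \ref{lemfeller} and the continuity of $(p,b)\mapsto p(g_b)$, we get
\begin{equation}\label{eqinv}
\int Q(p,b)\,d\pi(p,b)=\pi_P,\qquad\int p(g_b)\,d\pi(p,b)\geq v^*.
\end{equation}

\begin{defi}
A pure strategy $\sigma$ in $\overline\Psi$ is \emph{steady} at $p\in P$, with Borel level $\varphi:\Omega\to[0,1]$, if the following holds for $p$-almost every $(\theta,k)$: starting from $(\theta,k)$, the average payoff converges almost surely to the constant $\varphi(\theta,k)$.
\end{defi}

\begin{lem}\label{lemsteady}
There is a Borel function $\varphi:\Omega\times P\to[0,1]$ such that $\int p(\varphi(\cdot,p))\,d\pi_P(p)\geq v^*$ and, for $\pi_P$-almost every $p$, some pure strategy is steady at $p$ with level $\varphi(\cdot,p)$.
\end{lem}

\begin{proof}
Disintegrating $\pi$, we find a Borel map $\alpha:P\times[0,1]\to B$ such that $(p,\alpha(p,\omega))$ has law $\pi$ when $p$ has law $\pi_P$ and $\omega$ is independent and uniform. Draw $\tilde p_1$ from $\pi_P$, and then $(\theta,k_1)$ from $\tilde p_1$. Let $\omega_1,\omega_2,\dots$ be independent uniform variables, independent of these draws. In $\overline\Psi$, play $b_t=\alpha(\tilde p_t,\omega_t)$ and put $\tilde p_{t+1}=\Phi(\tilde p_t,x_t)$.

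The sequence $Y_t=(\theta,k_t,\tilde p_t)$ is a homogeneous Markov chain. By (\ref{eqinv}), $\tilde p_2$ has law $\pi_P$, and by Bayes' rule $(\theta,k_2)$ has conditional law $\tilde p_2$. So the process $(Y_t,\omega_t)_t$ is stationary. By Birkhoff's theorem, the average payoff converges almost surely to a shift-invariant variable $G$, and $\E(G)\geq v^*$ by (\ref{eqinv}).

Let $\varphi(y)$ be the expected lower limit of the average payoff when $Y_1=y$. By the Markov property,
$$\E(G\,|\,Y_1,\omega_1,\dots,Y_{t-1},\omega_{t-1},Y_t)=\varphi(Y_t).$$
This martingale converges to $G$ in $L^1$. But $\E|\varphi(Y_t)-G|$ does not depend on $t$, by stationarity. Hence $G=\varphi(Y_1)$ almost surely.

Fixing $\tilde p_1=p$ and the sequence $(\omega_t)$ gives a pure strategy. By Fubini's theorem, for almost every such choice it is steady at $p$ with level $\varphi(\cdot,p)$.
\end{proof}

The beliefs charged by $\pi_P$ need not be reachable. They may, for instance, specify $\theta$ exactly, and a steady strategy may be useless in every neighbouring model. The next step removes this sensitivity.

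\medskip
\noindent{\bf Step 5. Block strategies.}

Given $N\geq1$ and a finite set $E$, a \emph{plan} is a pure strategy for $N$ stages together with a measurable map from the $N$ signals to $E$, called its output. A \emph{block strategy} $\tau$ consists of $N$, $E$, an element $e_1\in E$, and a plan $(\sigma_e,u_e)$ of $\overline\Psi$ for each $e\in E$. It plays in blocks of $N$ stages. In block $j$ it uses the plan indexed by $e_j$, whose output is $e_{j+1}$.

In model $\theta$, the pairs $(e,k)$ at the beginning of the blocks form a finite Markov chain, with transition matrix
$$T_\theta\big((e,k),(e',k')\big)=\int_{X^N}\mathbf 1_{\{u_e(h)=e'\}}\,\ell_\theta(h)(k,k')\,R^{\sigma_e}(dh).$$
Put $r_\theta(e,k)=\gamma_N(\theta,k,\sigma_e)$. The long-run payoff of $\tau$ is
$$\psi_\tau(\theta,k)=\lim_{J\to\infty}\frac1J\sum_{j=0}^{J-1}(T_\theta^jr_\theta)(e_1,k).$$

\begin{lem}\label{lemcont}
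For every block strategy $\tau$, the function $\psi_\tau$ is continuous on $\Omega$.
\end{lem}

\begin{proof}
By (\ref{eqlip}), the laws of the first $N$ stages in two models with the same states differ by at most $Nd(\theta,\theta')$. So $T_\theta$ and $r_\theta$ are continuous in $\theta$. By (\ref{eqpos}), the zero entries of $T_\theta$ depend only on the contiguity class of $\theta$, and hence so do its recurrent classes. The invariant law of each recurrent class and the absorption probabilities are the unique solutions of linear systems with continuous coefficients. They are therefore continuous on each contiguity class (compare Schweitzer, 1968). These classes are open in $\Theta$.
\end{proof}

Define $V(p)=\sup_\tau p(\psi_\tau)$, where $\tau$ ranges over all block strategies. By lemma \ref{lemcont}, $V$ is lower semicontinuous on $P$.

\begin{pro}\label{prorestart}
If some pure strategy $\sigma$ is steady at $p$ with level $\varphi$, then $V(p)\geq p(\varphi)$.
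\end{pro}

\begin{proof}
Denote by $\sigma[h]$ the continuation of $\sigma$ after $h$. Let $E$ be the set of $e\in\mathcal M$ such that $R^\sigma(\{h:M(h)=e\})>0$. It contains the identity, because the empty history has mass 1. We claim that $R^\sigma$-almost every $h$ has the following two properties.

\smallskip
(i) For $R^{\sigma[h]}$-almost every $h'$, we have $M(h)M(h')\in E$.

(ii) For $p$-almost every $(\theta,k)$ and every $k'$ such that $M(h)_\theta(k,k')=1$,
$$\lim_{N\to\infty}\gamma_N(\theta,k',\sigma[h])=\varphi(\theta,k).$$

Since $\mathcal M$ is finite, $M$ takes its values in $E$ almost everywhere. Cutting histories after $t$ signals, for each $t$, and applying Fubini's theorem gives (i).

For (ii), fix a pair $(\theta,k)$ from which the average payoff converges almost surely to $\varphi(\theta,k)$. Condition on the first $t$ signals $h$ and on $k_{t+1}=k'$. For almost every $(h,k')$ under their joint law, the average payoff of $\sigma[h]$ from $(\theta,k')$ converges almost surely to the same constant, and so does its expectation. By (\ref{eqpos}), this applies to $R^\sigma$-almost every $h$ and to every $k'$ with $M(h)_\theta(k,k')=1$. The condition is jointly Borel in $(\theta,k,h)$. Fubini's theorem for $p\otimes R^\sigma$ now gives (ii).

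For each $e\in E$, choose a history $h_e$ satisfying (i), (ii) and $M(h_e)=e$. These histories do not depend on the model. For $N\geq1$, define a block strategy $\tau_N$ as follows: $e_1$ is the identity,
$$\sigma_e=\sigma[h_e],\qquad u_e(h')=e\,M(h').$$
By (i), this output belongs to $E$ outside an $R^{\sigma_e}$-null set, on which we redefine it as $e_1$.

Start from $(\theta,k)$. By (\ref{eqpos}) and induction on the blocks, the pair $(e,k')$ at the beginning of each block almost surely satisfies $e_\theta(k,k')=1$. Therefore
$$\psi_{\tau_N}(\theta,k)\geq\min\big\{\gamma_N(\theta,k',\sigma[h_e]):\ e\in E,\ e_\theta(k,k')=1\big\}.$$
The minimum is over a finite set which does not depend on $N$. By (ii), it converges to $\varphi(\theta,k)$ for $p$-almost every $(\theta,k)$. Fatou's lemma gives $\liminf_Np(\psi_{\tau_N})\geq p(\varphi)$.
\end{proof}

\noindent{\bf Step 6. Returning to the original actions.}

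\begin{lem}\label{lemback}
For every block strategy $\tau$ and every $\eps>0$, there is a mixed strategy $\sigma$ of the original problem such that $\gamma_\infty(\theta,k,\sigma)\geq\psi_\tau(\theta,k)-\eps$ for all $(\theta,k)\in\Omega$.
\end{lem}

\begin{proof}
Fix the length $N$ and the set $E$ of $\tau$. The \emph{record} of a plan is the function which associates with $(\theta,k)$ its expected average payoff and the joint law of its output and of $k_{N+1}$. We first show that the record of any plan of $\overline\Psi$ is a uniform limit of convex combinations of records of original plans.

All records are Lipschitz in $\theta$ with a common constant. So it is enough to approximate at the finitely many points $(\theta_i,k)$ with $i\leq I$, for each $I$. Let $\Lambda$ be a linear form in these coordinates. By the separation theorem, it suffices to show that the supremum of $\Lambda$ over original plans is at least its supremum over plans of $\overline\Psi$.

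Put $y_t=(x_1^i\cdots x_t^i)_{i\leq I}$. These matrices are the densities of the play with respect to $R^\sigma$ in the models $\theta_1,\dots,\theta_I$. Hence, for a plan $(\sigma,u)$, the value of $\Lambda$ has the form
$$\int_{X^N}\Big(\sum_{t=1}^Nc(y_{t-1},b_t)+c'(y_N,u(h))\Big)R^\sigma(dh),$$
with continuous functions $c$ and $c'$. Maximizing it is an $N$-stage control problem with observed state $y_t$. The states lie in compact sets, $B$ is compact, and the transition is weakly continuous. By backward induction, the function to be maximized at each stage is uniformly continuous in $(y,b)$. So for every $\eta>0$ there is an $\eta$-optimal Borel control which takes finitely many values, all in the dense set $b(A)$. By (\ref{eqsuff}), it is carried out by an original plan. This proves the approximation property.

Put $\eps_j=2^{-j}\eps$. In block $j$, with memory $e$, let $\sigma$ use a fresh lottery over finitely many original plans whose average record is uniformly within $\eps_j$, in $\ell^1$ norm, of the record of $(\sigma_e,u_e)$. Fix $(\theta,k)$. The pairs $z_j$ formed by the memory and the state at the beginning of block $j$ are a Markov chain, and the rows of its $j$-th transition matrix are within $\eps_j$ of those of $T_\theta$. It can be coupled with the chain $T_\theta$ so that the two coincide for ever with probability at least $1-\eps$.

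Given the past, the expected average payoff in block $j$ is within $\eps_j$ of $r_\theta(z_j)$. By the strong law for bounded martingale differences, the lower limit of the average payoff is almost surely $\liminf_J\frac1J\sum_{j\leq J}r_\theta(z_j)$. For the chain $T_\theta$, this average converges almost surely, and its limit has expectation $\psi_\tau(\theta,k)$. The coupling gives the result.
\end{proof}

\noindent{\bf Step 7. Uniform value.}

Lemma \ref{lemsteady} and proposition \ref{prorestart} give $\int V\,d\pi_P\geq v^*$. Since $C(\Omega)$ is separable, $V$ is the supremum of countably many of the functions $p\mapsto p(\psi_\tau)$. Fix $\eps>0$. By monotone convergence, there are block strategies $\tau^1,\dots,\tau^J$ such that
$$F(p)=\max_{j\leq J}p(\psi_{\tau^j})\quad\mbox{satisfies}\quad\int F\,d\pi_P>v^*-\eps.$$
The function $F$ is continuous, so $\int F\,d\pi_n>v^*-\eps$ for some $n$. Hence there is a stage $t$ such that $\E_{\sigma^n}F(p_t)>v^*-\eps$.

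Follow $\sigma^n$ during the first $t-1$ stages. Then select the least $j$ which maximizes $p_t(\psi_{\tau^j})$, and play for ever the strategy that lemma \ref{lemback} associates with $\tau^j$ and $\eps$. The resulting mixed strategy $\sigma$ satisfies
$$\gamma_\infty(\sigma)\geq\E_{\sigma^n}F(p_t)-\eps>v^*-2\eps.$$
Some value of its seed gives a pure strategy with the same property. Theorem \ref{thmmain} is proved. \hfill$\Box$

\subsection{Proof of theorem \ref{thmauto}}

For each number of states, the models lie in a space of continuous functions from $A$ to a Euclidean space, so a) holds. Two models with the same states and the same zero set are contiguous. Indeed, from a sequence $(a_n,D_n)$ violating the definition we could extract a subsequence with $D_n$ constant and $a_n$ convergent, and the zero sets would differ at the limit action. So b) holds, and theorem \ref{thmmain} applies.

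Make the reduction of step 1. Each $\lambda_a(\{s\})$ is continuous in $a$, and $\xi_a(s)$ is continuous in $a$ wherever $\lambda_a(\{s\})>0$. So $a\mapsto\sum_s\lambda_a(\{s\})\delta_{\xi_a(s)}$ is weakly continuous. The payoffs are continuous in $a$ and 1-Lipschitz in $\theta$ on a compact set, so the second component of $b(a)$ is continuous too. It follows that $B=b(A)$.

Since $S$ is finite, every block strategy $\tau$ is then carried out exactly by an automaton of the original problem. The last paragraph of the proof of lemma \ref{lemback}, with $\eps_j=0$, shows that this automaton has $\gamma_\infty(\theta,k,\cdot)=\psi_\tau(\theta,k)$. The first $t-1$ stages of step 7 involve finitely many histories, so the whole strategy is an automaton. \hfill$\Box$

\section{Comments}\label{seccom}

Our first example shows that corollary \ref{corfinite} lies outside the precompact theory.

\begin{exa}\label{exnoncompact}
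\emph{The value functions need not be precompact.}

Let $\theta$ be uniform on $[1/4,3/4]$. There is a single signal. A state is a pair $(y,z)$, with $y\in\{0,1\}$ and $z\in\{L,R,O,D\}$, and the initial state is $(0,O)$. The payoff is 1 if the new value of $y$ is 0, and 0 otherwise. There are four actions, which change the state only as follows.

\begin{itemize}
\item $\mathtt l$ sends $L$ to $O$ with probability $1-\theta$.
\item $\mathtt r$ sends $R$ to $O$ with probability $1/2$.
\item $\mathtt g$ sends $O$ to $L$ or $R$ with equal probabilities. It sends $R$ to $D$, and it sends $L$ to $D$ while switching $y$.
\item $\mathtt o$ sends every $z$ to $O$.
\end{itemize}

As there is no information, the beliefs on $(\theta,y,z)$ move deterministically. We obtain a dynamic programming problem in the sense of Renault (2011) on the set $Z$ of reachable beliefs. Write $v_n(p)$ for its values.

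We use a race between rare events, as in Freivalds (1981) and Gimbert and Oualhadj (2010). From $z=O$, the word $(\mathtt g\,\mathtt l^i\,\mathtt r^j)^J\mathtt g\,\mathtt o$ returns to $O$. As $J\to\infty$, the probability that it switches $y$ tends to $\theta^i/(\theta^i+2^{-j})$. Given $c\in(0,1)$, take $j=\lfloor i\log_2(1/c)\rfloor$ and let $i\to\infty$. This ratio tends to $\mathbf 1_{\{\theta>c\}}$ for $\theta\neq c$. By concatenating such words, the decision maker can add to $y$, modulo 2, any $\{0,1\}$-valued step function of $\theta$, with arbitrarily small probability of error.

Let $f_m(\theta)$ be the $m$-th binary digit of $\theta$. Choose $p^m\in Z$ under which $z=O$, and $y=f_m(\theta)$ with probability at least $1-1/m$. Adding $f_m$ again and then playing $\mathtt o$ for ever shows that $\lim_nv_n(p^m)\geq1-1/m$.

Now fix $n$. A word of length $n$ gives an expected average payoff $W(\theta)$ from $(0,O)$ and $1-W(\theta)$ from $(1,O)$, where $W$ is a polynomial. Since $(-1)^{f_m}$ tends weakly to 0 and there are finitely many such words, $\lim_mv_n(p^m)=1/2$.

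So $(v_n)$ does not converge uniformly on $Z$. Theorems 3.7 and 3.10 of Renault (2011) both derive uniform convergence from precompactness, so the hypotheses of both fail. In particular $\{v_n,n\geq1\}$ is not precompact.
\end{exa}

The next three examples concern the hypotheses of theorem \ref{thmmain}. As in an example of Lehrer and Sorin (1992), a preparation phase buys a long but finite period of high payoffs. Here the preparation consists of learning. In each example the play starts in a state 0 with payoff 0, and there is an absorbing state $\dagger$ with payoff 0.

\begin{exa}\label{exosc}
\emph{Without b), the limit value may not exist.}

Let $\theta$ be uniform on $[0,1]$, and let $A$ be $[0,1]$ together with an isolated action $w$. The states $0$, $1$ and $\dagger$ are observed. In state 0, the action $w$ leaves the state unchanged and reveals the toss of a coin of bias $\theta$. Any other action leads to state 1. In state 1 the payoff is 1, the action $w$ leads to $\dagger$, and an action $a\in[0,1]$ leads to $\dagger$ with probability $\rho(|a-\theta|)$ and otherwise keeps the state at 1. The function $\rho:[0,1]\to[0,1]$ is continuous and strictly increasing, with $\rho(0)=0$. The set of models is compact for $d$, and $S$ is finite.

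Fix a pure strategy. The actions $a_1,a_2,\dots$ that it uses in state 1 are determined by the tosses. Staying there for ever with positive probability requires $a_j\to\theta$, which holds for at most one $\theta$ for each finite sequence of tosses. So under every strategy the average payoff tends to 0 almost surely.

Put $L=\lceil\sqrt n\,\rceil$. Toss the coin $L$ times, and then always play the empirical frequency. By Chebyshev's inequality, its error exceeds $n^{-1/8}$ with probability at most $n^{-1/4}$. Hence
\begin{equation}\label{eqlow}
v_n\geq1-\frac{L+1}n-n^{-1/4}-n\rho(n^{-1/8}).
\end{equation}
Conversely, after fewer than $n$ tosses the posterior of $\theta$ is a beta law with density at most $n$. So the probability that one of $a_1,\dots,a_L$ is within $n^{-2}$ of $\theta$ is at most $2L/n$, and
\begin{equation}\label{equp}
v_n\leq\frac{3L}n+\big(1-\rho(n^{-2})\big)^L.
\end{equation}

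For $\rho(\delta)=\delta^{16}$ the data are polynomial. By (\ref{eqlow}) the limit value is 1, and there is no uniform value.

Now take a sequence of points decreasing to 0, alternately of the form $n^{-2}$ and $n^{-1/8}$. Put $\rho(\delta)=\delta^{1/8}$ at the points of the first kind and $\rho(\delta)=\delta^{16}$ at the others. If the sequence decreases fast enough, these values decrease too, and we interpolate linearly. Then (\ref{eqlow}) and (\ref{equp}) give $\liminf_nv_n=0$ and $\limsup_nv_n=1$.
\end{exa}

\begin{exa}\label{exsensor}
\emph{Condition b) is needed even with two actions and known state transitions.}

Here only the calibration of a sensor is unknown. Let $S=\R/\mathbb Z$, let $\theta$ be uniform on $S$, and let $A=\{0,1\}$. The states are $0,1_0,1_1,\dagger$. A \emph{draw} selects a fair bit $\beta$, moves the state to $1_\beta$, and sends a signal uniform on $\theta+\beta/2+[0,1/2)$. In state 0, action 0 keeps the state and sends a signal uniform on $\theta+[0,1/2)$, while action 1 causes a draw. In state $1_\beta$ the payoff is 1, action $\beta$ causes a draw, and the other action leads to $\dagger$. Transitions to $\dagger$ send the signal 0. The model is a Lipschitz function of $\theta$, so a) holds.

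Collect $2m$ signals in state 0, and estimate $\theta$ by the initial point of the shortest arc containing them. Guessing $\beta$ with this estimate gives an expected error probability of $1/(2m+1)$ per stage. The next $m$ guesses are thus all correct with probability at least $1/2$, and $\liminf_nv_n\geq1/6$.

On the other hand, the signals of successive draws can be generated as an i.i.d.\ uniform sequence, independent of $\theta$ and of the signals of state 0. Each bit is then a function of the signal and of $\theta$. This sequence is almost surely dense, so the guesses of a pure strategy are all correct for at most one value of $\theta$. The posterior of $\theta$ on leaving state 0 has no atom. Hence under every strategy the average payoff tends to 0 almost surely, and there is no uniform value.
\end{exa}

\begin{exa}\label{exsep}
\emph{Condition a) is needed.}

Let $\theta=(\theta_j)_{j\geq1}$ be a sequence of independent fair bits. The actions are $w$ and the pairs $(j,\beta)$, with $j\geq1$ and $\beta\in\{0,1\}$. The states $0,1,\dagger$ are observed, and the payoffs are not. In state 0, the action $(j,\beta)$ keeps the state and reveals a bit equal to $\theta_j$ with probability $2/3$, while $w$ leads to state 1. In state 1, the action $(j,\beta)$ pays $\mathbf 1_{\{\beta=\theta_j\}}$ and leads to $\dagger$ with probability $1/j$, the state being otherwise unchanged. The action $w$ pays 0 and leads to $\dagger$. Likelihood ratios lie between $1/2$ and 2, so all the models are contiguous.

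Testing the bit of index $n^2$ during $\lceil\sqrt n\,\rceil$ stages and then betting on it shows that $v_n\to1$. But a fixed pure strategy has tested only a finite set $I$ of indices when it leaves state 0. The conditional expected number of later stages spent in state 1 with an index in $I$ is finite, and every other stage pays at most $1/2$ in expectation. By Fatou's lemma, $\limsup_n\gamma_n(\sigma)\leq1/2$ for every pure or mixed $\sigma$.
\end{exa}

\section{Applications to learning and ambiguity}\label{secapp}

In this section $A$ and $S$ are finite, $\Theta$ is the set of all models, and $p_1$ is any prior. We now look at the payoff in each model, and not only at its mean. The \emph{profile} of a mixed strategy $\sigma$ is the function $\Gamma_n(\sigma):(\theta,k)\mapsto\gamma_n(\theta,k,\sigma)$. It belongs to the weakly compact set $\mathcal F=\{f\in L^2(p_1):0\leq f\leq1\}$.

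\subsection{Automata form a complete class.}

An automaton $\tau$ and a model define a finite Markov chain. So $\Gamma_n(\tau)$ converges, pointwise and in $L^2(p_1)$, to a function $\Gamma(\tau)$. Let $\mathcal C$ be the closed convex hull of these functions.

\begin{thm}\label{thmclass}
Let $A$ and $S$ be finite. For every sequence of mixed strategies $(\sigma^n)$, all weak limit points of $(\Gamma_n(\sigma^n))_n$ belong to $\mathcal C$.
\end{thm}

\begin{proof}
Suppose that a limit point $f$ is not in $\mathcal C$. There is $\zeta\in L^2(p_1)$ with $p_1(\zeta f)>\sup_\tau p_1(\zeta\,\Gamma(\tau))$. By truncating and rescaling, we may assume that $\zeta$ is Borel and $|\zeta|\leq1$. Consider the image of $p_1$ under the map
$$(\theta,k)\mapsto\Big(\big(K_\theta,\ q_\theta,\ \tfrac12(1+\zeta(\theta,k)g_\theta)\big),\ k\Big).$$
This is again a prior. By corollary \ref{corfinite}, its $n$-stage values converge to $\frac12(1+\sup_\tau p_1(\zeta\,\Gamma(\tau)))$. But the strategies $\sigma^n$ show that this limit is at least $\frac12(1+p_1(\zeta f))$, a contradiction.
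\end{proof}

In particular, suppose that some learning rule $\sigma$, with any amount of memory, satisfies $\liminf_n\Gamma_n(\sigma)\geq f$ almost everywhere. Every weak limit point of its profiles is then at least $f$. So for each $\eps>0$, a lottery over finitely many automata has long-run profile at least $f-\eps$ outside a set of prior probability at most $\eps$.

\subsection{Ambiguity aversion.}

\begin{thm}\label{thmamb}
Let $A$ and $S$ be finite, and let $U:\mathcal F\to\R$ be concave and continuous for the $L^2(p_1)$ norm. Then $u_n=\sup_\sigma U(\Gamma_n(\sigma))$, where $\sigma$ ranges over mixed strategies, converges to $u=\max_{\mathcal C}U$. For each $\eps>0$, some lottery $\sigma$ over finitely many automata satisfies $\lim_nU(\Gamma_n(\sigma))\geq u-\eps$.
\end{thm}

\begin{proof}
The upper level sets of $U$ are closed and convex, so $U$ is weakly upper semicontinuous. Its maximum on $\mathcal C$ is therefore attained, and theorem \ref{thmclass} gives $\limsup_nu_n\leq u$. The profiles of a finite lottery over automata converge in norm, and these limits are dense in $\mathcal C$. This gives the last assertion, and with it $\liminf_nu_n\geq u$.
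\end{proof}

One may take $U(f)=p_1(\phi\circ f)$ with $\phi$ concave and continuous, as in the smooth model of Klibanoff \emph{et al.} (2005). One may also take $U(f)=\inf_{\zeta\in\mathcal D}p_1(\zeta f)$, where $\mathcal D$ is a uniformly integrable set of probability densities. This is the criterion of Gilboa and Schmeidler (1989) for the corresponding set of priors.

\begin{rem}
The worst case over an arbitrary set of models need not converge. Consider an uncontrolled chain with states $1,2,3$ and payoffs $1,0,1$. It starts at 1, and moves from 1 to 2 and from 2 to 3 with probability $\theta$ at each stage. The expected fraction of the first $n$ stages spent in state 2 is at most $\min\{n\theta,1/(n\theta)\}$, and it tends to $1-2/e$ when $\theta=1/n$. For $\theta$ ranging over $\{1/j!,\ j\geq1\}$, the worst $n$-stage payoff stays away from 1 along $n=j!$, and tends to 1 along $n=\lfloor j!\sqrt j\rfloor$.
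\end{rem}

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

Bellman, R. (1961): Adaptive Control Processes: A Guided Tour. Princeton University Press.

Blackwell, D. (1951): Comparison of experiments. Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, 93--102.

Blackwell, D. (1962): Discrete dynamic programming. Annals of Mathematical Statistics, 33, 719--726.

Bordais, B. and J.-F. Raskin (2026): Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.

Chatterjee, K., Saona, R. and B. Ziliotto (2022): Finite-memory strategies in POMDPs with long-run average objectives. Mathematics of Operations Research, 47, 100--119.

Di Masi, G.B. and L. Stettner (1995): Bayesian ergodic adaptive control of discrete time Markov processes. Stochastics and Stochastics Reports, 54, 301--316.

Freivalds, R. (1981): Probabilistic two-way machines. Mathematical Foundations of Computer Science, LNCS 118, 33--45.

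Gilboa, I. and D. Schmeidler (1989): Maxmin expected utility with non-unique prior. Journal of Mathematical Economics, 18, 141--153.

Gimbert, H. and Y. Oualhadj (2010): Probabilistic automata on finite words: decidable and undecidable problems. ICALP, LNCS 6199, 527--538.

Klibanoff, P., Marinacci, M. and S. Mukerji (2005): A smooth model of decision making under ambiguity. Econometrica, 73, 1849--1892.

Kumar, P.R. (1985): A survey of some results in stochastic adaptive control. SIAM Journal on Control and Optimization, 23, 329--380.

Le Cam, L. (1986): Asymptotic Methods in Statistical Decision Theory. Springer.

Lehrer, E. and S. Sorin (1992): A uniform Tauberian theorem in dynamic programming. Mathematics of Operations Research, 17, 303--307.

Mandl, P. (1974): Estimation and control in Markov chains. Advances in Applied Probability, 6, 40--60.

Martin, J.J. (1967): Bayesian Decision Problems and Markov Chains. Wiley.

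Renault, J. (2011): Uniform value in dynamic programming. Journal of the European Mathematical Society, 13, 309--330. Theorem numbers refer to the version of April 2009.

Renault, J. and X. Venel (2017): Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. Mathematics of Operations Research, 42, 349--376.

Rieder, U. (1975): Bayesian dynamic programming. Advances in Applied Probability, 7, 330--348.

Rosenberg, D., Solan, E. and N. Vieille (2002): Blackwell optimality in Markov decision processes with partial observation. Annals of Statistics, 30, 1178--1193.

Ross, S., Chaib-draa, B. and J. Pineau (2007): Bayes-adaptive POMDPs. Advances in Neural Information Processing Systems, 20.

Schweitzer, P.J. (1968): Perturbation theory and finite Markov chains. Journal of Applied Probability, 5, 401--413.

Venel, X. and B. Ziliotto (2016): Strong uniform value in gambling houses and partially observable Markov decision processes. SIAM Journal on Control and Optimization, 54, 1983--2008.

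\end{document}
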